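\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for Exact Average Degree and\\ Network Size Computation under Quantized Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two randomized algorithms of Rikos, Charalambous, Hadjicostis and Johansson. With them, the nodes of a strongly connected digraph, knowing a bound on its diameter, find its exact average degree and size from integer messages and then stop. We give a short, self-contained proof that the algorithms succeed in finite time with any prescribed probability $p_0<1$. The proof needs no random walk estimates. It rests on one event, in which all nodes forward toward a common root, and on one linear identity, which validates the stopping test. For the network size, the test must compare ratios, and either a leader is given or the number of election rounds is chosen according to the size and $p_0$. Examples show that the claim fails if numerators are compared or if the number of rounds is fixed. A separate short argument lowers the factor $(1+\Delta)^{2D}$ in the original time bound to $(1+\Delta)^{D}$, where $\Delta$ is the largest out-degree and $D$ is the diameter.
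\end{abstract}

\section{Introduction}\label{intro}

The size and the average degree of a network are inputs to many distributed protocols, yet no node can observe them locally. They can be estimated by real-valued ratio consensus \cite{Shames}. Rikos, Charalambous, Hadjicostis and Johansson \cite{RCHJ,RCHJjournal} showed how to compute them exactly, in finite time, with integer messages. In their algorithms, pairs of integers are forwarded at random and added when they meet, and a periodic $\max$/$\min$ vote decides when to stop. Their main results are Theorems~2 and~3 of \cite{RCHJ}. All numbering and pseudocode cited below are those of the arXiv version \cite{RCHJ}.

The forwarding rule is the mass summation of Rikos and Hadjicostis \cite{RH18,RH20}. A related token scheme for undirected graphs was studied by Saligrama and Alanyali \cite{SA}. The convergence proofs in \cite{RH18,RH20,RCHJ} share one plan. They bound the probability that two random walks meet, accumulate $n-1$ mergers, and then follow the surviving walk until it has visited every node. In \cite{RCHJ} this takes two random walk lemmas and a proof in three parts. Whether the vote might stop the nodes too early is not examined there.

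\textbf{Main Contributions.}
We replace that plan by a single observation. If all nodes forward along shortest paths to a node $r$ throughout one voting window, then $r$ learns the answer and keeps it forever. This event does not depend on where the masses are, so different windows are independent trials. For strongly connected digraphs with a known diameter bound, we obtain the following.
\begin{itemize}
\item We prove the average degree theorem of \cite{RCHJ} from this observation and a union bound. We also show that no execution stops with a wrong average; see Theorem~\ref{thm:degree}.
\item We deduce the network size theorem, for the vote on ratios and with either a given leader or enough election rounds; see Theorem~\ref{thm:size}. Remarks~\ref{rem:rounds} and~\ref{rem:vote} show why these qualifications are needed.
\item The two theorems assert only that a time bound exists, and the short proof yields a crude one. We show separately that the explicit bound derived in \cite{RCHJ} can be improved; see Theorem~\ref{thm:time}. The first two theorems do not use this result.
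\end{itemize}

The ingredients are not new. Waiting for a block of independent random maps whose composition is constant is how Propp and Wilson \cite{PW} prove that coupling from the past terminates. Such a block is a synchronizing word, a notion related to consensus in \cite{CHJ}. Closest to our argument is the analysis of a different, mass \emph{splitting} algorithm by Rikos and Hadjicostis \cite{RH19}, which uses the event that all tokens gather at one node. Here we use one gathering event for each node, so that the same event both merges the masses and delivers the result. Stopping by $\max$/$\min$-consensus goes back at least to Yadav and Salapaka \cite{YS}, and election by random identifiers to Itai and Rodeh \cite{IR}.

\section{Notation and Preliminaries}\label{sec:prelim}

\textbf{Graph-Theoretic Notions.}
Throughout, $\mathcal{G}_d=(\mathcal{V},\mathcal{E})$ is a strongly connected digraph without self-edges, with nodes $v_1,\dots,v_n$, $n\ge2$, and diameter $D$. Node $v_j$ has out-neighbor set $\mathcal{N}_j^+$ and out-degree $\mathcal{D}_j^+=|\mathcal{N}_j^+|$. We put $\Delta=\max_j\mathcal{D}_j^+$.

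\textbf{Node Operation.}
The nodes act in synchronous steps $k=1,2,\dots$, and \emph{time} $k$ is the start of step $k$. Node $v_j$ stores two pairs of integers: its \emph{mass} $(y_j[k],z_j[k])$ and its \emph{state} $(y_j^s[k],z_j^s[k])$. Its \emph{ratio} is $q_j^s[k]=y_j^s[k]/z_j^s[k]$.

In step $k$, node $v_j$ draws a destination $f_k(v_j)$ uniformly from $\mathcal{N}_j^+\cup\{v_j\}$. All draws are independent. We let a node draw even when it has nothing to send, which does not affect the algorithms. Thus $f_1,f_2,\dots$ are independent random maps from $\mathcal{V}$ to $\mathcal{V}$.

\subsection{Synchronous $\max$/$\min$-Consensus}

In a step of $\max$-consensus, each node replaces its value by the largest one held by itself or an in-neighbor. By induction, after $s$ steps it holds the largest initial value among the nodes that reach it along at most $s$ edges. So after $D$ or more steps all nodes hold the global maximum. The minimum is computed in the same way.

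\subsection{Quantized Average Consensus}

Mass summation starts from integers $y_j[1]$ and $z_j[1]=1$, with each state equal to the corresponding mass. In each step, every node passes its whole mass to its destination:
\begin{equation}\label{eq:mass}
(y_j[k+1],z_j[k+1])=\sum_{i:\,f_k(v_i)=v_j}(y_i[k],z_i[k]).
\end{equation}
If $z_j[k+1]\ge1$, node $v_j$ copies its new mass into its state. Otherwise its state is unchanged.

Write $Y=\sum_j y_j[1]$. By induction on $k$, the following hold at all times.
\begin{itemize}
\item[(F1)] The masses sum to $(Y,n)$, every $z_j$ is nonnegative, and $1\le z_j^s\le n$.
\item[(F2)] The mass of each node is either $(0,0)$ or equal to its state.
\end{itemize}
For (F2), note that $z_j[k+1]=0$ forces $z_i[k]=0$ in every term of \eqref{eq:mass}, so each term is $(0,0)$ by the induction hypothesis.

\section{Problem Formulation}\label{sec:problem}

The two problems of \cite{RCHJ} are to be solved with integer messages only. A fraction is sent as a pair of integers.

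\textbf{P1.} All nodes reach $q_j^s=\frac1n\sum_{l=1}^n\mathcal{D}_l^+$, and they stop transmitting once this holds throughout the network.

\textbf{P2.} All nodes reach $z_j^s=n$, and they stop transmitting once this holds throughout the network.

An execution \emph{solves} a problem \emph{within $k_0$ steps} if, by the end of step $k_0$, every node has stopped and holds the required value.

\section{Distributed Average Degree Computation}\label{sec:degree}

Algorithm~\ref{alg:degree} is the method of \cite{RCHJ} for \textbf{P1}. It uses the following assumption, also made there.

\begin{assum}\label{as:diam}
The nodes share an integer $D'\ge D$.
\end{assum}

\begin{algorithm}[h]
\caption{Average Degree Computation \cite{RCHJ}}\label{alg:degree}
\textbf{Initialization:} Node $v_j$ sets its mass and state to $(\mathcal{D}_j^+,1)$.\\
\textbf{Iteration:} In step $k=1,2,\dots$, node $v_j$
\begin{enumerate}
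\item sets $M_j=m_j=q_j^s[k]$ if $k\equiv1\pmod{D'}$;
\item performs one step of $\max$-consensus on $M_j$ and one step of $\min$-consensus on $m_j$;
\item performs one step of mass summation;
\item stops if $k\equiv0\pmod{D'}$ and $M_j=m_j$.
\end{enumerate}
\end{algorithm}

For $t\ge1$, \emph{window} $t$ consists of steps $(t-1)D'+1,\dots,tD'$. Since $D'\ge D$, at the end of a window every node knows the largest and the smallest ratio held at its start. This gives a third fact.
\begin{itemize}
\item[(F3)] The nodes stop simultaneously, at the end of the first window at whose start all ratios are equal.
\end{itemize}
Let $T$ be the step at which they stop, with $T=\infty$ if there is no such window.

The next statement is \cite[Theorem~2]{RCHJ}, with its last sentence added.

\begin{theorem}\label{thm:degree}
Let $\mathcal{G}_d$ be strongly connected and let Assumption~\ref{as:diam} hold. For every $p_0\in(0,1)$ there is a $k_0\in\mathbb{N}$ such that, with probability at least $p_0$, Algorithm~\ref{alg:degree} solves \textbf{P1} within $k_0$ steps. Moreover, no execution stops with a wrong ratio.
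\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:A}.
\end{proof}

\begin{remark}
We follow condition (C1) and the verbal description in \cite{RCHJ}, under which a node records and forwards its mass whenever $z_j\ge1$. The test $z_j>1$ in the pseudocode there is evidently a misprint. With that test, no mass would ever move if each node first drew itself.
\end{remark}

\section{Distributed Network Size Computation}\label{sec:size}

The method of \cite{RCHJ} for \textbf{P2}, Algorithm~\ref{alg:size}, elects a leader and then averages the indicator of being the leader.

\begin{assum}\label{as:rounds}
The nodes share a number $U_v\in\mathbb{N}$ of election rounds.
\end{assum}

In the election, node $v_j$ draws \emph{tickets} uniformly from $\{0,\dots,R_j-1\}$, independently of all other draws. We take $R=\min_jR_j\ge2$.

\begin{algorithm}[h]
\caption{Network Size Computation \cite{RCHJ}}\label{alg:size}
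\textbf{Leader Election:} All nodes begin as candidates. In each of $U_v$ rounds,
\begin{enumerate}
\item each candidate takes a fresh ticket as its value, and every other node takes $-1$;
\item the nodes run $D'$ steps of $\max$-consensus on these values;
\item candidates whose ticket is below the maximum withdraw.
\end{enumerate}
The remaining candidates are the leaders.\\
\textbf{Initialization:} Each leader sets its mass and state to $(1,1)$. Every other node sets both to $(0,1)$.\\
\textbf{Iteration:} As in Algorithm~\ref{alg:degree}.
\end{algorithm}

The next statement is \cite[Theorem~3]{RCHJ}, with the dependence of $U_v$ on $p_0$ made explicit.\footnote{The pseudocode in \cite{RCHJ} lists no transmission before the first iteration of this algorithm. An idle first step only means discarding the first window in the proof of Lemma~\ref{lem:main}(b).}

\begin{theorem}\label{thm:size}
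Let $\mathcal{G}_d$ be strongly connected and let Assumptions~\ref{as:diam} and~\ref{as:rounds} hold. Let $p_0\in(0,1)$ and suppose that
\begin{equation}\label{eq:U}
\binom n2R^{-U_v}<1-p_0 .
\end{equation}
Then there is a $k_0\in\mathbb{N}$ such that, with probability at least $p_0$, Algorithm~\ref{alg:size} solves \textbf{P2} within $k_0$ steps. If a single leader is assigned in place of the election, then Assumption~\ref{as:rounds} and \eqref{eq:U} are not needed, and no execution stops with a wrong size.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:B}.
\end{proof}

\begin{remark}\label{rem:rounds}
The statement in \cite{RCHJ} does not mention how large $U_v$ must be, but its proof lets $U_v\to\infty$ (see Lemma~3 there). No fixed $U_v$ can serve for all $p_0$. With positive probability, every ticket is $0$ and every node then draws itself throughout the first window. In that case all nodes are leaders, all ratios equal $1$, and the nodes stop with $z_j^s=1\ne n$.
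\end{remark}

\begin{remark}\label{rem:vote}
The text of \cite{RCHJ} gives both algorithms the same stopping step, and we follow it. Its pseudocode for the size instead votes on the numerators $y_j^s$. For that variant the theorem is false, even with a single leader. Take $n=2$ with leader $v_1$. With probability $2^{-2D'-1}$, both nodes draw $v_2$ in step $1$ and $v_2$ draws itself in steps $2,\dots,2D'$. From time $2$ on, the states are $(1,1)$ and $(1,2)$. The numerators agree, so the nodes stop after the second window with $z_1^s=1\ne2$.
\end{remark}

\section{Convergence Time}\label{sec:time}

The proof of Theorem~\ref{thm:degree} gives a value of $k_0$ that is exponential in $nD'$. For a better value one can follow individual masses.

\begin{theorem}\label{thm:time}
Let $\mathcal{G}_d$ be strongly connected, let Assumption~\ref{as:diam} hold, and put $\alpha=(1+\Delta)^{-D}$. Run the iteration of Algorithm~\ref{alg:degree} from arbitrary integers $y_j[1]$. Then, for every integer $\tau\ge1$,
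\begin{equation}\label{eq:fast}
\Pr[T>2\tau D+2D']\le(2n-1)(1-\alpha)^\tau .
\end{equation}
In particular, Theorem~\ref{thm:degree} holds with
\begin{equation}\label{eq:k0}
k_0=2D\Big\lceil(1+\Delta)^{D}\ln\frac{2n}{1-p_0}\Big\rceil+2D' .
\end{equation}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:C}.
\end{proof}

For Theorem~\ref{thm:size}, replace $1-p_0$ in \eqref{eq:k0} by the difference of the two sides of \eqref{eq:U}, and add the $U_vD'$ election steps.

\begin{remark}
The bound in \cite[Appendix~A]{RCHJ} exceeds $(n-1)\tau'D+D'$, where
\[
\tau'\ge\frac{\ln\varepsilon'}{\ln(1-n\alpha^2)},\qquad 0<\varepsilon'\le1-p_0^{1/(2n-2)} .
\]
Let $p_0\ge\frac12$. Summing \eqref{eq:P} below over $v$ gives $n\alpha\le1$, so $n\alpha^2\le\frac12$. Since $-\ln(1-x)\le2x$ on $[0,\frac12]$, we get $\varepsilon'\le(1-p_0)/(n-1)$, and that bound is at least
\[
\tfrac14D(1+\Delta)^{2D}\ln\frac{n-1}{1-p_0}+D' .
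\]
Up to absolute constants, \eqref{eq:k0} is this expression with the exponent $2D$ halved.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

The analysis of both algorithms comes down to two facts. Equal ratios must equal the true average, because mass is conserved. The ratios do become equal, because each node is eventually the root of a window in which all mass flows to it. We have not tried to make \eqref{eq:k0} sharp for particular networks. For dense digraphs it is likely to be far from the true running time.

\appendices

\section{Proof of Theorem~\ref{thm:degree}}\label{app:A}

We allow arbitrary initial values, so that one lemma serves both algorithms. In the analysis, mass summation is continued for all $k$. By (F3), this agrees with the actual execution until the nodes stop.

\begin{lemma}\label{lem:main}
Under Assumption~\ref{as:diam}, run the iteration of Algorithm~\ref{alg:degree} from arbitrary integers $y_j[1]$ with sum $Y$.
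\begin{itemize}
\item[(a)] If all ratios are equal at some time, then they equal $Y/n$ at that time and at all later times.
\item[(b)] Let $\delta=\prod_{j=1}^n(1+\mathcal{D}_j^+)^{-D'}$. For every integer $\tau\ge1$,
\[
\Pr[T>(\tau+1)D']\le n(1-\delta)^\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose all ratios equal $c$ at time $k$. By (F2), $y_j[k]=c\,z_j[k]$ for every $j$. Summing over $j$ gives $Y=cn$, by (F1). The sums in \eqref{eq:mass} preserve the relation $y=cz$, so every state recorded later also has ratio $c$.

(b) Fix a node $r$. Put $g(r)=r$, and for $v\ne r$ let $g(v)$ be the next node on some shortest path from $v$ to $r$. Then $D'$ applications of $g$ send every node to $r$. Call a window \emph{good for $r$} if $f_k=g$ in each of its steps. Each window is good for $r$ with probability $\delta$, independently of the other windows.

At the end of such a window all the mass is at $r$, so the state of $r$ is $(Y,n)$. Masses are never split, so from then on $(Y,n)$ is the only nonzero mass, and the state of $r$ never changes again.

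The probability that some node has no good window among the first $\tau$ is at most $n(1-\delta)^\tau$. Outside this event, all states equal $(Y,n)$ at the start of window $\tau+1$, and (F3) gives $T\le(\tau+1)D'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Here $Y/n$ is the average degree. By (F3) and part (a), whenever the nodes stop, they all hold this ratio. Since $\delta>0$, there is a $\tau$ with $n(1-\delta)^\tau\le1-p_0$. By part (b), we may take $k_0=(\tau+1)D'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:B}

\begin{proof}
Suppose there is exactly one leader, so that $Y=1$. By (F3) and Lemma~\ref{lem:main}(a), whenever the nodes stop we have $z_j^s=n\,y_j^s$ for all $j$. Since $y_j^s$ is an integer and $1\le z_j^s\le n$, this forces $z_j^s=n$. Together with Lemma~\ref{lem:main}(b), this settles the case of an assigned leader.

In the election, a candidate with the largest ticket survives each round, so there is at least one leader. Let withdrawn nodes also draw tickets, which they ignore. Two leaders must have drawn equal tickets in all $U_v$ rounds. For a given pair of nodes this has probability at most $R^{-U_v}$.

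The maps $f_k$ are independent of the tickets, so Lemma~\ref{lem:main}(b) applies whatever the outcome of the election. Hence the probability that \textbf{P2} is not solved within $(U_v+\tau+1)D'$ steps, election included, is at most
\[
\binom n2R^{-U_v}+n(1-\delta)^\tau .
\]
By \eqref{eq:U}, this is below $1-p_0$ for large $\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:C}

This argument keeps the two stages of \cite{RCHJ}, merging and then visiting. The gain comes from bounding the meeting probability by Doeblin's classical coupling estimate \cite{Doeblin}.

\begin{proof}
Define $X_i[1]=v_i$ and $X_i[k+1]=f_k(X_i[k])$. By \eqref{eq:mass}, the mass at a node $v$ at time $k$ is the sum of the initial masses of those $v_i$ with $X_i[k]=v$. Each $X_i$ is a random walk. Let $P(u,v)$ be its probability of moving from $u$ to $v$ in exactly $D$ steps. Following a shortest path and then waiting at $v$ shows that
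\begin{equation}\label{eq:P}
P(u,v)\ge\alpha\qquad\text{for all }u,v\in\mathcal{V}.
\end{equation}
So two independent walks started at $u$ and $w$ are at the same node after $D$ steps with probability
\[
\sum_vP(u,v)P(w,v)\ge\alpha\sum_vP(w,v)=\alpha .
\]

While $X_1$ and $X_i$ are apart they use different draws, so up to their first meeting they move as independent walks. After it they stay together. Therefore, given any past, they are together $D$ steps later with probability at least $\alpha$. For each $i\ne1$ this yields
\[
\Pr\big[X_i[\tau D+1]\ne X_1[\tau D+1]\big]\le(1-\alpha)^\tau .
\]
For each node $r$, the Markov property and \eqref{eq:P} yield
\[
\Pr\big[X_1[sD+1]\ne r\text{ for all }\tau<s\le2\tau\big]\le(1-\alpha)^\tau .
\]

Outside these $2n-1$ events, $X_1$ carries the whole mass $(Y,n)$ from time $\tau D+1$ on, and brings it to every node by time $2\tau D+1$. All states equal $(Y,n)$ from then on. Some window starts at one of the times $2\tau D+1,\dots,2\tau D+D'$, so $T\le2\tau D+2D'$ by (F3). This proves \eqref{eq:fast}. Finally, \eqref{eq:k0} follows from $1-\alpha\le e^{-\alpha}$ and Lemma~\ref{lem:main}(a).
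\end{proof}

\end{document}
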